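# Counting Rare Graphlets under Non-Interactive Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppakitpaisarn, Ponnoprat, Hirankarn and Hillebrand count any $k$-node graphlet under non-interactive edge local differential privacy with $\ell_2$-error $O(n^{k-1})$, and show that this is optimal for cliques in the worst case. We determine how far this can be improved on special graphs and on graphs with few copies, down to error $n^{k-3/2}$. Our results concern pure privacy with a fixed budget and a fixed graphlet $H$ whose components have at least three nodes.

We define a statistic $\Lambda(G)$ and give one algorithm with error $O(\Lambda(G)+n^{k-3/2})$ on every graph $G$. Conversely, even an algorithm designed for $G$ has error $\Omega(\Lambda(G))-O(n^{k-3/2})$ on some relabeled subgraph of $G$ with a forest added. If $H$ is not a union of stars, a single number $\gamma=\gamma(H)$ then governs the dependence on the true count. On graphs with at most $n^{k-x}$ copies, the optimal error is $n^{k-\max\{x,1+\gamma x\}+o(1)}$ whenever this exponent exceeds $k-3/2$. For cliques, odd cycles, and exactly those $H$ that admit no homomorphism to $H-e$ for some edge $e$, even telling zero copies from $\Omega(n^{k-1})$ copies is impossible. When a constant multiplicative error is allowed, the optimal additive error can be $n^{k-1-y+o(1)}$ for every rational $y\in(0,1/2)$, for a suitable and possibly disconnected graphlet.

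## 1 INTRODUCTION

Differential privacy (Dwork et al., 2006) limits what a published statistic reveals about one record. In edge local differential privacy (Qin et al., 2017), each node of a network is a user who randomizes its adjacency vector before a server sees it. A central task in this model is to count the copies of a small graph $H$, called a graphlet.

For triangles, debiased randomized response has error $O(n^2)$, and no non-interactive algorithm does better (Imola et al., 2021; Eden et al., 2023). Suppakitpaisarn et al. (2025) extended the algorithm to all graphlets with $k$ nodes, with error $O(n^{k-1})$. They proved a matching non-interactive lower bound for cliques, and a lower bound of $\Omega(n^{k-3/2})$ for cycles under any interaction. Chen and Peng (2026) reached $O(n^{k-3/2})$ with two rounds.

These worst-case bounds leave two ways to improve the non-interactive algorithm. First, as Suppakitpaisarn et al. suggest, one may design algorithms for particular types of graphs. Second, one may aim at small *relative* error, which their experiments also measure. The known hard instances typically contain $\Theta(n^k)$ cliques, so the error they force is only a $1/n$ fraction of the answer. They do not rule out accurate estimates when copies are rare.

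We settle both questions for errors between $n^{k-3/2}$ and $n^{k-1}$.

### 1.1 Our Contributions

Throughout, privacy is pure, $\epsilon>0$ and $H$ are fixed, and every component of $H$ has at least three nodes. An edge of $H$ is *inner* if both ends have degree at least two. The statistic $\Lambda(G)$ is a Euclidean norm over pairs of nodes. Each pair contributes the number of copies of $H$ that it would complete as an inner edge.

1. In Section 3, we give a non-interactive algorithm with $\ell_2$-error $O(\Lambda(G)+n^{k-3/2})$ on every $G$. When $H$ has no leaves, it is the algorithm of Suppakitpaisarn et al.
2. In Section 4, we prove a matching lower bound around **every graph** $G$ with $\Lambda(G)\ge Cn^{k-3/2}$. It holds on the relabeled subgraphs of $G$ with a forest added. In this range, tailoring an algorithm to such a family gains only a constant factor.
3. Call an edge $e$ *critical* if there is no homomorphism from $H$ to $H-e$. Cliques and odd cycles have critical edges. In Section 4, we show that if $H$ has one, no non-interactive algorithm distinguishes **$H$-free graphs** from graphs with $cn^{k-1}$ copies. In Section 5, we show that all other graphlets allow a polynomial saving.
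4. In Section 5, for $H$ with an inner edge, we express the optimal error through the true count and an exponent $\gamma(H)\in[0,1)$. In Section 6, we compute $\gamma$ for even cycles, and construct graphlets that realize every rational $\gamma\in(0,1/3)$.

| Non-interactive task | Previous results | This paper |
|---|---|---|
| Count on subgraphs of $G$ plus a forest | $O(n^{k-1})$ | $\Theta(\Lambda(G))$, if $\Lambda(G)\ge Cn^{k-3/2}$ |
| Count on graphs with at most $n^{k-x}$ copies | $O(n^{k-1})$; tight for cliques at $x=0$ | $n^{k-\max\{x,1+\gamma x\}+o(1)}$, if the maximum is below $3/2$ |
| Additive error, given constant multiplicative error | $O(n^{k-1})$ | $n^{k-1/(1-\gamma)+o(1)}$, if $\gamma<1/3$ |
| Copies needed to tell a graph from an $H$-free one | $O(n^{k-1})$ | $\Theta(n^{k-1})$ exactly when $H$ has a critical edge |

*Table 1: Our results and the earlier bounds for general graphlets. Rows two and three assume that $H$ has an inner edge.*

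### 1.2 Related Works

Eden et al. (2023) computed the variance of randomized response for triangles on each input graph, which gives the triangle case of our upper bound. Their non-interactive lower bound is a worst-case statement. Raskhodnikova et al. (2026), who treat node privacy, note that the corresponding edge-private lower bounds were known only for cliques and cycles. For sparse graphs and with interaction, see Hillebrand et al. (2025), Hu et al. (2026) and Chen and Peng (2026).

We borrow several ideas.

- Running each randomizer on two possible inputs is the mix-and-match device of Eden et al. We replace their reconstruction attack by an indistinguishability argument.
- Our hard distributions are modeled on Boolean hidden matching (Gavinsky et al., 2007) and its sparse random graph version (Kapralov et al., 2015). Kallaugher et al. (2018) used related problems for sketching subgraph counts.
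- Our treatment of leaves combines the noisy degrees of Imola et al. with a cancellation of linear noise, which Chen and Peng perform in a second round.
- Judging an algorithm on the sub-instances of an input resembles down-neighborhood optimality (Dong et al., 2022).
- The exponent $\gamma$ is a density version of the homomorphism domination exponent (Kopparty and Rossman, 2011). Such versions have been studied by Stoner and by Blekherman, Raymond and Wei.

## 2 PRELIMINARIES

### 2.1 Notations

The input is a simple graph $G=(V,E)$ with $n$ nodes, adjacency bits $a_{uv}$ and degrees $d_u$. The graphlet $H$ has $k$ nodes and $A$ automorphisms. An *embedding* is an injective homomorphism. The number of copies of $H$ in $G$ is $N(G)=P(a)$, where
$$P(z)=\frac1A\sum_{\phi:V(H)\hookrightarrow V}\ \prod_{ij\in E(H)}z_{\phi(i)\phi(j)}$$
is a multilinear polynomial with one variable for each unordered pair of nodes.

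The $\ell_2$-error of an estimate $\tilde N$ is $(\mathbb E(\tilde N-N(G))^2)^{1/2}$. Constants may depend on $H$, $\epsilon$ and any other parameter declared fixed, and $n$ is sufficiently large. We write $\|\cdot\|$ for the Euclidean norm of an array.

For an edge $ij$ of $H$ and distinct $u,v\in V$, let $f_{ij}(u,v)$ be the number of embeddings of $H-ij$ in $G$ that send $i$ to $u$ and $j$ to $v$. Set $f_{ij}(u,u)=0$.

**Definition 1.** $\Lambda(G)=\max\|f_{ij}\|$, where the maximum is over the inner edges of $H$. If there is no inner edge, that is, if $H$ is a union of stars, then $\Lambda(G)=0$.

Let $g=\frac1A\sum f_{ij}$, summed over both orientations of every inner edge. For a leaf $j$ with neighbor $i$, let $h_j(u)$ count the embeddings of $H-j$ that send $i$ to $u$. Let $h=\frac1A\sum_jh_j$, summed over the leaves.

**Lemma 2.1.** For distinct $u,v$,
$$0\le g(u,v)+h(u)+h(v)-\partial_{uv}P(a)=O(n^{k-3}).$$
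Moreover:

1. $\|g\|\le k^2\Lambda(G)$, and $g(u,v)=0$ if $u$ or $v$ is isolated.
2. $h(u)=O(d_un^{k-3})$.
3. $\sum_uh(u)\max\{d_u-k,0\}\le kN(G)$.

*Proof.* We have $\partial_{uv}P(a)=\frac1A\sum f_{ij}(u,v)$, summed over both orientations of all edges. An edge that is not inner joins a leaf $j$ to a non-leaf $i$. For such an edge, $f_{ij}(u,v)$ counts the embeddings in $h_j(u)$ that avoid $v$. All but $O(n^{k-3})$ of them do, which proves the first claim.

Item 1 follows from the triangle inequality and the fact that both ends of an inner edge have another neighbor. Item 2 holds because $i$ has a neighbor in $H-j$. For item 3, each embedding counted by $h_j(u)$ extends to an embedding of $H$ in at least $d_u-k$ ways, and there are at most $k$ leaves. ∎

### 2.2 Edge Local Differential Privacy

**Definition 2.** A randomizer is *$\epsilon$-private* if changing one bit of its input changes the probability of every set of outputs by a factor of at most $e^\epsilon$. In a *non-interactive $\epsilon$-edge locally private algorithm*, every user applies an $\epsilon$-private randomizer to its adjacency vector, with independent coins. The server then processes the reports. The randomizers may depend on public coins, and must be private for each value of these coins.

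From now on, *algorithm* means an algorithm of this kind. Two disjoint families of graphs are *inseparable* if no algorithm names the correct family with probability at least $2/3$ on every graph in them.

### 2.3 Unbiased Randomized Response

Randomized response with budget $\epsilon'$ (Warner, 1965) flips each bit with probability $1/(1+e^{\epsilon'})$. If $\tilde a_{uv}$ is the report, then
$$\hat a_{uv}=\frac{(e^{\epsilon'}+1)\tilde a_{uv}-1}{e^{\epsilon'}-1}$$
has mean $a_{uv}$ and bounded variance. We use one report for each unordered pair, from its smaller endpoint. The variables $Z_{uv}=\hat a_{uv}-a_{uv}$ are then independent and have mean zero.

## 3 OUR ALGORITHM

The estimator of Suppakitpaisarn et al. is $P(\hat a)$. By Lemma 2.1, the leaves of $H$ affect its linear noise essentially through the degrees alone. We remove this part of the noise.

> **Algorithm 1**
> 1. **[Users]** Run randomized response twice, each time with budget $\epsilon/3$. Also report $\tilde d_u=d_u+L_u$, where $L_u$ is Laplace noise of scale $3/\epsilon$.
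> 2. **[Server]** Form the two debiased arrays $\hat a$ and $\hat a'$. Let $\hat h(u)$ be the multilinear polynomial $h(u)$ evaluated at $\hat a'$.
> 3. **[Server]** Return $P(\hat a)-\sum_u\hat h(u)\big(\sum_{v\ne u}\hat a_{uv}-\tilde d_u\big)$.

The algorithm is private by composition. If $H$ has no leaves, then $\hat h=0$, and only the first randomized response is needed.

**Lemma 3.1.** Let $R=P(\hat a)-P(a)-\sum_{\{u,v\}}\partial_{uv}P(a)Z_{uv}$. Then $\mathbb ER=0$ and $\mathbb ER^2=O(n^{2k-3})$. Also, $\hat h(u)$ has mean $h(u)$ and variance $O(n^{2k-5})$.

*Proof.* Expand in the monomials $\prod_{e\in S}Z_e$, which are orthogonal and have bounded second moments. A set $S$ that occurs in $R$ has at least two pairs, so it spans $p\ge3$ nodes. There are $O(n^p)$ such sets, each with coefficient $O(n^{k-p})$. They contribute $O(n^{2k-p})$ to $\mathbb ER^2$.

In $\hat h(u)-h(u)$, each set spans $p\ge1$ nodes other than $u$. There are $O(n^p)$ such sets, each with coefficient $O(n^{k-2-p})$. They contribute $O(n^{2k-4-p})$. ∎

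**Theorem 3.2.** On every graph $G$, Algorithm 1 is unbiased and has $\ell_2$-error $O(\Lambda(G)+n^{k-3/2})$.

*Proof.* Put $\Delta_u=h(u)-\hat h(u)$. The output minus $N(G)$ equals
$$\sum_{\{u,v\}}\big(\partial_{uv}P(a)-h(u)-h(v)\big)Z_{uv}+R+\sum_{\{u,v\}}(\Delta_u+\Delta_v)Z_{uv}+\sum_u\hat h(u)L_u .$$
Since $\hat a'$, $Z$ and $L$ are independent, all four terms have mean zero. By Lemmas 2.1 and 3.1, their second moments are, in order,
$$O(\Lambda(G)^2+n^{2k-4}),\quad O(n^{2k-3}),\quad O(n^2\cdot n^{2k-5}),\quad O(n\cdot n^{2k-4}).\qquad∎$$

## 4 LOWER BOUNDS FOR NON-INTERACTIVE ALGORITHMS

We give certain nodes an isolated decoy and add a random forest. The question is whether the forest joins real nodes to real nodes or to decoys. Only the first case completes copies of $H$ along an inner edge.

### 4.1 The Gadget

Let $G_0$ be a graph on $V$ with two disjoint node sets $U$ and $Y$ whose union is independent. The elements of $U\cup Y$ are called *sites*. Suppose that each site $w$ has its own isolated node $\bar w\notin U\cup Y$. Call $w^+=w$ and $w^-=\bar w$ the *slots* of $w$.

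For $\sigma\in\{\pm1\}^{U\cup Y}$, let $G_\sigma$ be obtained from $G_0$ by exchanging $w$ and $\bar w$ whenever $\sigma_w=-1$. The slot $w^{\sigma_w}$, which carries the edges of $w$, is *active*.

A *link* is a pair $\ell=\{u^s,y^{s'}\}$ with $u\in U$ and $y\in Y$. Its character is $\chi_\ell(\sigma)=ss'\sigma_u\sigma_y$. This equals $-1$ exactly when one end of $\ell$ is active and the other is not.

Fix a nonnegative array $q$ on $U\times Y$ with
$$\|q\|\le\alpha:=\frac{e^{-4\epsilon}}{40k^2}.$$
For $b\in\{\pm1\}$, the distribution $\mathcal D_b$ is sampled as follows.

1. Put each pair $uy$ into $F$ independently with probability $q_{uy}$. Condition on $F$ being a forest.
2. For each $uy\in F$, choose one of its four links uniformly. Let $X$ be the set of chosen links.
3. Choose $\sigma$ uniformly subject to $\chi_\ell(\sigma)=b$ for all $\ell\in X$.
4. Output $G_\sigma+X$.

Since $F$ is a forest, the constraints in step 3 are consistent and independent. Hence, given $X$, the density of $\sigma$ relative to the uniform distribution is
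$$\prod_{\ell\in X}(1+b\chi_\ell(\sigma)).\tag{1}$$
Each factor has average one over the four links of its pair. So, given $F$, the vector $\sigma$ is uniform. Given $F$ and $\sigma$, each pair of $F$ independently takes one of its two permitted links.

Undoing the exchanges shows that the output is isomorphic to $G_0+X'$, where each $uy\in F$ contributes, by a fair coin,
$$uy\text{ or }\bar u\bar y\quad\text{if }b=+1,\qquad\qquad u\bar y\text{ or }\bar uy\quad\text{if }b=-1.\tag{2}$$
The graph $X'$ is a forest, because a cycle in it would project to a closed trail in $F$.

Before conditioning, $F$ contains a cycle with probability at most
$$\sum_{p\ge2}\operatorname{tr}\big((qq^\top)^p\big)\le\sum_{p\ge2}\alpha^{2p}<0.01.$$
When we estimate counts, we may therefore drop the conditioning at a cost of $0.01$ in probability.

**Lemma 4.1.** For every algorithm, the reports under $\mathcal D_+$ and $\mathcal D_-$ have total variation distance at most $1/50$. In particular, disjoint families $\mathcal G_+,\mathcal G_-$ with $\mathcal D_b(\mathcal G_b)\ge0.9$ for both $b$ are inseparable.

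*Proof.* It suffices to treat each value of the public coins separately.

*Reports that depend only on $X$.* Given $X$, a slot of $w$ has only two possible neighborhoods. If it is inactive, it has just its neighbors in $X$. If it is active, it also has the neighbors of $w$ in $G_0$, none of which is a slot. Run the randomizer of each slot on both inputs, independently, and let $M$ be the list of all results.

The actual reports can be generated from $(M,\sigma)$ without knowing $b$. For each slot, select the report indicated by $\sigma$. Every other user has a neighborhood determined by $\sigma$, so its report can be simulated. It is therefore enough to compare the two laws of $(M,\sigma)$. The law of $(X,M)$ does not depend on $b$, and $M$ is independent of $\sigma$ given $X$.

*The posterior of $X$.* For a link $\ell$ of the pair $uy$, put $\omega_\ell=q_{uy}/(4(1-q_{uy}))$. The prior probability of $X$ is proportional to $\prod_{\ell\in X}\omega_\ell$, on a family of sets that is closed under deleting links. Deleting one link changes one bit in each of four inputs. It therefore changes the likelihood of $M$ by a factor of at most $e^{4\epsilon}$. For continuous reports, read likelihoods as densities.

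Fix $M$, and put $\beta(S)=\prod_{\ell\in S}e^{4\epsilon}\omega_\ell$. If $X\supseteq S$, the posterior probability of $X$ is at most $\beta(S)$ times that of $X\setminus S$. The map $X\mapsto X\setminus S$ is injective on these sets, so
$$\Pr[S\subseteq X\mid M]\le\beta(S).\tag{3}$$

*The posterior of $\sigma$.* By (1), the density of $\sigma$ given $M$ is
$$\psi_b(\sigma)=\sum_Sb^{|S|}\Pr[S\subseteq X\mid M]\prod_{\ell\in S}\chi_\ell(\sigma).$$
Form a multigraph on the sites with two copies of every link, each of weight $e^{4\epsilon}\omega_\ell$. A pair $(S,S')$ of link sets corresponds to an edge set of this multigraph. The product of its characters has mean zero under uniform $\sigma$ unless every site has even degree. By (3), $\mathbb E_\sigma\psi_b^2$ is at most the total weight of the edge sets with all degrees even, where the weight of a set is the product of its edge weights.

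Every such set is a union of edge-disjoint cycles, allowing cycles of length two. Fixing one decomposition for each set gives
$$\mathbb E_\sigma\psi_b^2\le\prod_{\text{cycles }K}(1+\operatorname{wt}(K))\le\exp\Big(\sum_K\operatorname{wt}(K)\Big).$$
The eight parallel edges between $u$ and $y$ have total weight $B_{uy}=2e^{4\epsilon}q_{uy}/(1-q_{uy})$, and $\|B\|\le1/100$. Every cycle of length $2p$ is a closed walk starting in $U$. Hence
$$\sum_K\operatorname{wt}(K)\le\sum_{p\ge1}\operatorname{tr}\big((BB^\top)^p\big)\le\sum_{p\ge1}\|B\|^{2p}\le\frac1{9999}.$$
Thus $\mathbb E_\sigma(\psi_b-1)^2\le2\cdot10^{-4}$. By Cauchy–Schwarz, both posteriors are within total variation distance $1/100$ of uniform. Averaging over $M$ proves the first claim.

An algorithm that separated the two families would answer "$+$" with probability at least $0.6$ under $\mathcal D_+$ and at most $0.4$ under $\mathcal D_-$. This contradicts the first claim. ∎

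### 4.2 Deciding Whether There Is a Copy

Let $m=\lfloor n/(k+2)\rfloor$. A *layout* is a choice of disjoint sets $V_p\subseteq V$ of size $m$, one for each node $p$ of $H$. At least $2m$ nodes remain, and we use them as decoys.

**Theorem 4.2.** If $H$ has a critical edge, there is $c>0$ such that the $H$-free graphs and the graphs with at least $cn^{k-1}$ copies of $H$ are inseparable.

*Proof.* Let $ij$ be critical. It is inner, because a leaf can be mapped to another neighbor of its own neighbor. Choose a layout, and let $G_0$ join $V_p$ completely to $V_{p'}$ for each edge $pp'$ of $H-ij$. Take $U=V_i$, $Y=V_j$ and $q_{uy}=\alpha/m$.

Suppose $b=-1$. Map each $V_p$ to $p$. Map every $\bar u$ to a neighbor of $j$ in $H-ij$, and every $\bar y$ to a neighbor of $i$ in $H-ij$. Map the remaining nodes arbitrarily. By (2), this is a homomorphism from $G_0+X'$ to $H-ij$. Since $ij$ is critical, $G_0+X'$ is $H$-free.

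Suppose $b=+1$. Without the conditioning, the number of edges of the form $uy$ in $X'$ is binomial with mean $\alpha m/2$. It is at least $\alpha m/4$ with probability $1-o(1)$. Each such edge yields $m^{k-2}$ embeddings of $H$ that send every $p$ into $V_p$. So there are at least $\alpha m^{k-1}/(4A)$ copies. Lemma 4.1 completes the proof. ∎

### 4.3 A Lower Bound around Every Graph

**Definition 3.** $\mathcal N(G)$ is the family of graphs on $V$ obtained by deleting edges of $G$, permuting the nodes, and adding the edges of a forest.

We first find a base graph inside an arbitrary $G$.

**Lemma 4.3.** Let the inner edge $ij$ attain $\Lambda(G)$. Given a layout, let $G_0$ keep only the edges of $G$ between $V_p$ and $V_{p'}$ for $pp'\in E(H-ij)$. Let $f^0(u,y)$ count the embeddings of $H-ij$ in $G_0$ that send $i$ to $u$, $j$ to $y$, and every $p$ into $V_p$. Some layout satisfies $\|f^0\|\ge(2k+4)^{-k}\Lambda(G)$.

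*Proof.* Choose the layout uniformly. A fixed embedding of $H-ij$ in $G$ respects it with probability at least $(m/n)^k\ge(2k+4)^{-k}$. So $\mathbb Ef^0\ge(2k+4)^{-k}f_{ij}$ entrywise. Now use $\mathbb E\|f^0\|\ge\|\mathbb Ef^0\|$. ∎

**Theorem 4.4.** There are $c,C>0$ with the following property. For every $n$-node graph $G$ and every $\theta$ with $Cn^{k-3/2}\le\theta\le\Lambda(G)$, there are inseparable families $\mathcal G_-,\mathcal G_+\subseteq\mathcal N(G)$ such that:

1. Every graph in $\mathcal G_+$ has at least $c\theta$ more copies than every graph in $\mathcal G_-$.
2. Every graph in $\mathcal G_-$ has at most $2N(G)+O(n^{k-3/2})$ copies.
3. Every graph in either family has at most $2N(G)+\theta$ copies.

Consequently, every algorithm has $\ell_2$-error at least $c\theta/4$ on some graph in $\mathcal G_-\cup\mathcal G_+$.

*Proof.* Take $G_0$ and $f^0$ from Lemma 4.3. Use the gadget with $U=V_i$, $Y=V_j$ and
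$$q=\frac{\alpha\theta}{\Lambda(G)}\cdot\frac{f^0}{\|f^0\|}.$$
All of its outputs lie in $\mathcal N(G)$. In this proof, $g$, $h$, the degrees and the derivatives $\partial_\ell P$ refer to $G_0$.

Let $r_w$ be the sum of $q$ over the pairs that contain the site $w$. Cauchy–Schwarz gives
$$\sum q_{uy}\le\alpha n,\qquad r_w\le\alpha\sqrt n,\qquad\sum_wr_w^2\le2\alpha^2n.$$

*Concentration.* Drop the conditioning on $F$, and write
$$N(G_0+X')=N(G_0)+D+D'.$$
Here $D=\sum_{\ell\in X'}\partial_\ell P$ counts the copies with exactly one edge in $X'$, and $D'$ counts those with more.

The pairs $uy$ contribute independently to $D$. Each contributes $O(n^{k-2})$, and contributes zero except with probability at most $q_{uy}$. Hence $\operatorname{Var}D=O(n^{2k-3})$.

Two links whose pairs share a site lie in $O(n^{k-3})$ copies. Two other links lie in $O(n^{k-4})$ copies. Therefore
$$\mathbb ED'=O\Big(n^{k-3}\sum_wr_w^2+n^{k-4}\big(\textstyle\sum q_{uy}\big)^2\Big)=O(n^{k-2}).$$
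Let $\mu_b$ be the mean of $D$ for the sign $b$. By Chebyshev's and Markov's inequalities, there is a constant $C_1$ such that the count is within $C_1n^{k-3/2}$ of $N(G_0)+\mu_b$ with probability at least $0.95$. Let $\mathcal G_b$ consist of the graphs in the support of $\mathcal D_b$ with this property. Then $\mathcal D_b(\mathcal G_b)\ge0.9$.

*The gap.* By (2),
$$\mu_+-\mu_-=\frac12\sum_{u,y}q_{uy}\big(\partial_{uy}P+\partial_{\bar u\bar y}P-\partial_{u\bar y}P-\partial_{\bar uy}P\big).$$
Apply Lemma 2.1. The terms in $h$ cancel, and $g$ vanishes at decoys. Since $g(u,y)\ge f^0(u,y)/A$, we get
$$\mu_+-\mu_-\ge\frac1{2A}\sum_{u,y}q_{uy}f^0(u,y)-O(n^{k-2})\ge\frac{\alpha\theta}{2A(2k+4)^k}-O(n^{k-2}).$$
For large $C$, this proves item 1. Lemma 4.1 then shows that the families are inseparable.

*The size of the counts.* Let $J=\sum_wr_wh(w)$, summed over the sites. Lemma 2.1 gives
$$\mu_-\le J,\qquad\mu_+\le J+\|q\|\,\|g\|\le J+\alpha k^2\theta\le J+\theta/40,$$
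where we used $\Lambda(G_0)\le\Lambda(G)$.

A site with $d_w\ge2\sqrt n$ has $r_w\le\alpha(d_w-k)$. By item 3 of Lemma 2.1, these sites contribute at most $\alpha kN(G_0)\le N(G)$ to $J$. Every other site has $h(w)=O(n^{k-5/2})$, and $\sum_wr_w\le2\alpha n$. Thus $J\le N(G)+O(n^{k-3/2})$. For large $C$, items 2 and 3 follow.

Finally, an estimate with $\ell_2$-error below $c\theta/4$ is within less than $c\theta/2$ of the count with probability at least $3/4$. Comparing it with a threshold would separate the families. ∎

**Corollary 4.5.** Let $\mathcal C$ be any set of $n$-node graphs with $\Lambda^*:=\max_{G\in\mathcal C}\Lambda(G)\ge Cn^{k-3/2}$. The optimal worst-case $\ell_2$-error on $\bigcup_{G\in\mathcal C}\mathcal N(G)$ is $\Theta(\Lambda^*)$. Algorithm 1 attains it without knowing $\mathcal C$.

*Proof.* The lower bound is Theorem 4.4. For the upper bound, deleting edges and permuting nodes do not increase $\Lambda$. Adding fewer than $n$ edges raises each entry of $f_{ij}$ by at most $n^{k-2}$, and raises the sum of the entries by $O(n^{k-1})$. So it raises $\|f_{ij}\|$ by $O(n^{k-3/2})$. Theorem 3.2 now applies. ∎

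## 5 THE ERROR IN TERMS OF THE NUMBER OF COPIES

In this section, $H$ has an inner edge. For a graph $\Gamma$, let $t(\Gamma)$ be the probability that a uniformly random map $V(H)\to V(\Gamma)$ is a homomorphism. Let $\rho_{ij}(u,v)$ be the probability that the map is a homomorphism of $H-ij$, given that $i\mapsto u$ and $j\mapsto v$. With $u,v$ independent and uniform, put
$$\lambda(\Gamma)=\max_{ij\text{ inner}}\big(\mathbb E_{u,v}\,\rho_{ij}(u,v)^2\big)^{1/2}.$$

**Definition 4.** $\gamma=\gamma(H)$ is the largest $\gamma\ge0$ such that $\lambda(\Gamma)\le t(\Gamma)^\gamma$ for all graphs $\Gamma$, with $0^0=1$.

**Lemma 5.1.** We have $\gamma\le1-1/k$. Moreover, $\gamma=0$ if and only if $H$ has a critical edge.

*Proof.* Let $\Gamma$ be $K_k$ together with $L$ isolated nodes. Then $t=\Theta(L^{-k})$ and $\lambda=\Omega(L^{-(k-1)})$, which gives the first claim.

If $e$ is critical, then $\Gamma=H-e$ has $t=0$ and $\lambda>0$, so $\gamma=0$.

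Suppose that no edge is critical. For each edge $ij$, the graph $H$ is then a subgraph of the graph obtained from $H-ij$ by replacing every node with $k$ twins. By Jensen's inequality, replacing one node by $k$ twins leaves a homomorphism density at least the $k$-th power of the old one. Hence
$$t\ge(\mathbb E\rho_{ij})^{k^k}\ge(\mathbb E\rho_{ij}^2)^{k^k},$$
and $\gamma\ge1/(2k^k)$. ∎

We will need counts below $n^{k-1}$, where the usual $O(n^{k-1})$ bound on non-injective homomorphisms is too weak. The next proof uses a sharper one.

**Lemma 5.2.** If $T\ge n^{k-2}$ and $N(G)\le T$, then $\Lambda(G)=O\big(n^{k-1}(T/n^k)^\gamma\big)$.

*Proof.* We have $\Lambda(G)\le n^{k-1}\lambda(G)\le n^{k-1}t(G)^\gamma$. So it suffices to show that there are $O(N(G)+n^{k-2})$ homomorphisms from $H$ to $G$.

There are $A\,N(G)$ injective ones, and $O(n^{k-2})$ whose image has at most $k-2$ nodes. Each remaining one identifies exactly one pair $p,p'$ of non-adjacent nodes. Fix this pair. For an embedding $\phi$ of $H-p-p'$, let $z_\phi$ count the nodes outside its image that are adjacent to the images of all neighbors of $p$ and of $p'$. The homomorphisms in question number $\sum_\phi z_\phi$. Any ordered pair of distinct such nodes extends $\phi$ to an embedding of $H$. Therefore
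$$\sum_\phi z_\phi\le\sum_\phi\big(z_\phi(z_\phi-1)+1\big)\le A\,N(G)+n^{k-2}.\qquad∎$$

**Lemma 5.3.** Fix $x\ge0$ and $\eta>0$ with $(\gamma+\eta)x<1/2$. For all large $n$, some $n$-node graph $G$ has
$$N(G)\le n^{k-x}/4\quad\text{and}\quad\Lambda(G)=\Omega\big(n^{k-1-(\gamma+\eta)x}\big).$$

*Proof.* Choose a fixed $\Gamma_0$ with $\lambda(\Gamma_0)>t(\Gamma_0)^{\gamma+\eta}$. Note that $t(\Gamma_0)<1$. Taking the $p$-th tensor power of a graph raises both $t$ and $\lambda$ to the power $p$. Let $\Gamma$ be the first tensor power of $\Gamma_0$ with $t(\Gamma)\le n^{-x}/8$. Then $\lambda:=\lambda(\Gamma)=\Omega(n^{-(\gamma+\eta)x})$, so $n\lambda^2\to\infty$.

Give each node of $V$ an independent uniform label in $\Gamma$, and join two nodes when their labels are adjacent. The resulting graph $G$ has $\mathbb EN(G)\le n^{k-x}/8$. So $N(G)\le n^{k-x}/4$ with probability at least $1/2$.

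Let the edge $ij$ attain $\lambda$. Glue two copies of $H-ij$ at $i$ and at $j$, and let $Q$ count the embeddings of the glued graph in $G$. Then $Q\le\Lambda(G)^2$. Each injective map is an embedding with probability $\lambda^2$, so $\mathbb EQ=\Theta(n^{2k-2}\lambda^2)$.

Maps with disjoint images give independent events, and each image meets those of $O(n^{2k-3})$ other maps. Hence
$$\operatorname{Var}Q=O(n^{2k-3}\,\mathbb EQ)=o\big((\mathbb EQ)^2\big).$$
So $Q\ge\mathbb EQ/2$ with probability $1-o(1)$, and some outcome satisfies both requirements. ∎

**Theorem 5.4.** Fix $x\ge0$ with $\max\{x,1+\gamma x\}<3/2$. On the $n$-node graphs with at most $n^{k-x}$ copies of $H$, the optimal worst-case $\ell_2$-error is
$$n^{k-\max\{x,\,1+\gamma x\}+o(1)}.$$
The better of Algorithm 1 and the constant output zero attains this bound, with a constant factor in place of $n^{o(1)}$.

*Proof.* Put $T=n^{k-x}$. The output zero has error at most $T$. By Theorem 3.2 and Lemma 5.2, Algorithm 1 has error $O(n^{k-1-\gamma x})$.

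For the lower bound, fix a small $\eta>0$ and take $G$ from Lemma 5.3. Apply Theorem 4.4 with $\theta=\min\{T/2,\Lambda(G)\}$, which is $\omega(n^{k-3/2})$. The hard graphs have at most $2N(G)+\theta\le T$ copies, and they force error $\Omega(\theta)$. As $\eta$ is arbitrary, the claim follows. ∎

Fix $\kappa>1$. An algorithm is a *$(\kappa,T)$-approximation* if, on every $n$-node graph $G$, its output lies in $[N(G)/\kappa-T,\ \kappa N(G)+T]$ with probability at least $2/3$. Let $T_\kappa(n)$ be the infimum of the $T$ for which one exists.

**Theorem 5.5.** For every fixed $\kappa>1$:

1. If $\gamma=0$, then $T_\kappa(n)=\Theta(n^{k-1})$.
2. If $0<\gamma<1/3$, then $T_\kappa(n)=n^{k-1/(1-\gamma)+o(1)}$.
3. If $\gamma\ge1/3$, then $T_\kappa(n)=O(n^{k-3/2})$.

Algorithm 1 gives all three upper bounds.

*Proof.* Put $T_0=n^{k-1/(1-\gamma)}$ and $N'=N(G)+n^{k-2}$. Lemma 5.2 says that $\Lambda(G)=O\big((N')^\gamma T_0^{1-\gamma}\big)$. By Young's inequality, this is at most $\delta N'+O(T_0)$ for any fixed $\delta>0$. Take $\delta$ small. By Theorem 3.2 and Chebyshev's inequality, with probability at least $2/3$ the error is at most
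$$(1-1/\kappa)N(G)+O(T_0+n^{k-3/2}).$$
This proves the upper bounds.

The lower bound in item 1 follows from Lemma 5.1 and Theorem 4.2.

For item 2, fix $x$ with $1/(1-\gamma)<x<3/2$, and put $T=n^{k-x}$. Choose $\eta>0$ with $1+(\gamma+\eta)x<x$. Lemma 5.3 gives a graph $G$ with $N(G)\le T/4$ and $\Lambda(G)=\omega(T)$. Apply Theorem 4.4 with $\theta=\Lambda(G)$. The graphs in $\mathcal G_-$ have at most $T$ copies, and those in $\mathcal G_+$ have $\omega(T)$ copies. A $(\kappa,T)$-approximation would separate them. Letting $x$ decrease to $1/(1-\gamma)$ completes the proof. ∎

A $(2,T)$-approximation separates the $H$-free graphs from those with more than $4T$ copies. So if $H$ has no critical edge, $n^{k-1-\delta}$ copies can be detected for some $\delta=\delta(H)>0$. For unions of stars, the same follows directly from Theorem 3.2. Thus the conclusion of Theorem 4.2 holds exactly for graphlets with a critical edge.

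## 6 EXAMPLES

Cliques and odd cycles have $\gamma=0$, since deleting an edge lowers their chromatic number. Even cycles lie at the other extreme.

**Theorem 6.1.** For even $k\ge4$, we have $\gamma(C_k)=1-1/k$. If $T\le n^k$ and $T^{1-1/k}\ge C'n^{k-3/2}$ for a suitable constant $C'$, then the optimal $\ell_2$-error on graphs with at most $T$ cycles of length $k$ is $\Theta(T^{1-1/k})$.

*Proof.* Let $\xi_p$ be the eigenvalues of the adjacency matrix of $\Gamma$, divided by $|V(\Gamma)|$. Since $k$ is even,
$$\lambda^2=\sum_p\xi_p^{2k-2}\le\Big(\sum_p\xi_p^k\Big)^{(2k-2)/k}=t^{2(1-1/k)}.$$
Together with Lemma 5.1, this determines $\gamma$. Theorem 3.2 and Lemma 5.2 give the upper bound on the error.

For the lower bound, let $G$ be a clique on $\lfloor(T/4)^{1/k}\rfloor$ nodes together with isolated nodes. Then $N(G)\le T/4$ and $\Lambda(G)=\Theta(T^{1-1/k})$. Apply Theorem 4.4 with $\theta=\Lambda(G)$. ∎

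The experiments of Suppakitpaisarn et al. count four-cycles. For this graphlet, their algorithm has the optimal error $\Theta(T^{3/4})$ for all $T$ from a constant times $n^{10/3}$ up to $n^4$.

We next construct graphlets that fill the range between the two lower bounds of that paper. The *windmill* $W_r$ consists of $r$ triangles that share one node, its hub. The *double windmill* $D_r$ consists of two disjoint copies of $W_r$ and a bridge joining their hubs. Let $H_{s,r}$ be the disjoint union of $D_r$ and $s-1$ copies of $W_{2r}$. It is connected when $s=1$.

**Theorem 6.2.** For integers $s\ge1$ and $r>2s$, we have $\gamma(H_{s,r})=s/(s+r)$. Hence, for this graphlet,
$$T_\kappa(n)=n^{k-1-s/r+o(1)}.$$

*Proof.* Fix $\Gamma$, with adjacency bits $a_{uv}$. Let $\Delta(u,v)$ be the probability that a uniform third node forms a triangle with $u$ and $v$. Put
$$\tau(u)=\mathbb E_v\Delta(u,v),\qquad\nu=\mathbb E\,\tau^{2r},\qquad\pi=\mathbb E\big[\tau(u)^ra_{uv}\tau(v)^r\big].$$
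Then $\nu$ and $\pi$ are the homomorphism densities of $W_{2r}$ and $D_r$, and $t=\pi\nu^{s-1}$. If $\Gamma$ has no triangle, then $\lambda=0$. So assume $\nu>0$.

Let $w(v)=\mathbb E_u[\tau(u)^r\Delta(u,v)]$. Since $\Delta(u,v)\le a_{uv}$ and $w\le\tau\le1$,
$$\pi\ge\mathbb E[w\tau^r]\ge\mathbb Ew^{r+1}\ge(\mathbb Ew)^{r+1}=(\mathbb E\tau^{r+1})^{r+1}\ge\nu^{r+1}.$$
Put $\zeta=\pi^{1/(r+1)}$, so that $\zeta\ge\nu$. Then
$$t^{s/(s+r)}=\zeta\nu^{s-1}\,(\zeta/\nu)^{r(s-1)/(s+r)}\ge\zeta\nu^{s-1}.\tag{4}$$

We now bound $(\mathbb E\rho_e^2)^{1/2}$ for each type of edge $e$. The components that do not contain $e$ contribute their densities as constant factors.

- *The bridge.* Here $\rho_e(u,v)=\tau(u)^r\tau(v)^r\nu^{s-1}$, whose norm is $\nu^s\le\zeta\nu^{s-1}$.
- *Another edge of $D_r$.* The factor of $\rho_e$ that comes from $D_r-e$ lies in $[0,1]$. Discarding the damaged triangle and using Jensen's inequality, its mean is at most
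$$\mathbb E\big[\tau(u)^{r-1}a_{uv}\tau(v)^{r-1}\big]\le\pi^{(r-1)/r}.$$
Since $r\ge3$, we have $(r-1)/(2r)\ge1/(r+1)$. So the norm of $\rho_e$ is at most $\zeta\nu^{s-1}$.
- *An edge of a copy of $W_{2r}$,* when $s\ge2$. In the same way, the norm is at most
$$\pi\nu^{s-2}\big(\mathbb E\tau^{2r-1}\big)^{1/2}\le\pi\nu^{s-2}\nu^{(2r-1)/(4r)}\le t^{1/3}.$$

By (4) and $s/(s+r)<1/3$, we obtain $\lambda\le t^{s/(s+r)}$ for every $\Gamma$.

For the converse, let $\Gamma$ be the complete tripartite graph with parts of sizes $1$, $L$ and $L$. The singleton has $\tau=\Theta(1)$, and every other node has $\tau=\Theta(1/L)$. So $\nu=\Theta(1/L)$. The singleton is not adjacent to itself, so $\pi=\Theta(L^{-r-1})$. Thus $t=\Theta(L^{-r-s})$, while the bridge gives $\lambda\ge\nu^s=\Theta(L^{-s})$. Letting $L\to\infty$ shows that $\gamma\le s/(s+r)$.

The last claim follows from Theorem 5.5, because $1/(1-\gamma)=1+s/r$. ∎

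## 7 CONCLUSION AND FUTURE WORKS

Above error $n^{k-3/2}$, debiased randomized response, with a degree correction for leaves, is optimal up to a constant factor on every family $\mathcal N(G)$. For cliques and odd cycles, neither a promise of few copies nor a multiplicative error improves on $n^{k-1}$, except by outputting zero when the promised count is smaller than that. For the other graphlets with an inner edge, the possible saving in this range is determined by $\gamma(H)$.

Three questions remain open.

1. We do not determine optimal errors below $n^{k-3/2}$. In particular, we do not determine $T_\kappa(n)$ when $\gamma\ge1/3$.
2. We do not optimize the dependence on $\epsilon$, and inequality (3) uses pure privacy. The corresponding rates under approximate privacy may differ.
3. We do not know an algorithm that computes $\gamma(H)$ from $H$.
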